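# A Short Proof of Self-triggered Resilient Stabilization for Linear Systems with Quantized Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the resilient stabilization theorem of Liu, Wakaiki, Sun, Wang, and Chen for discrete-time linear systems with self-triggered, quantized output. The hypotheses are theirs: stabilizing gains, a known initial bound, acknowledged packets, a triggering threshold in an explicit interval, and an explicit bound on the average duration of denial-of-service (DoS) attacks. For the standard observer-based controller, exponential stability follows with all the decay rates they claim. The proof consists of a telescoping sum, Jensen's inequality for two points, and a cascade estimate. It needs no auxiliary norm and no separate attack-free analysis. The same lemma covers their deadbeat controller, with or without attacks. The rate printed for that controller lacks a root: we prove the corrected rate and give a scalar counterexample to the printed one.

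*Key words:* Self-triggered control, quantized output, denial-of-service attack, deadbeat control.

## 1 Introduction

A feedback loop closed over a network must limit both how often it transmits and how many bits each packet carries. It must also tolerate blocked packets. Self-triggered control addresses the first need by computing the next sampling time from the last sample (Heemels et al., 2012). Dynamic quantizers address the second by shrinking their range as the state becomes better known (Brockett and Liberzon, 2000). Blocking by an adversary is commonly described through the average duration and frequency of DoS attacks (De Persis and Tesi, 2015).

Several works combine these features. Quantized output feedback under DoS was treated with periodic sampling in Wakaiki et al. (2020), and with a deadbeat controller in Liu et al. (2022). A self-triggering mechanism driven by quantized states was constructed in Wakaiki (2023). All three features were brought together in Liu et al. (2023). Their main result, Thm. 4.1, establishes exponential stability under DoS, and their Thms. 3.1 and 3.2 treat the standard and deadbeat controllers without attacks.

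The proof in Liu et al. (2023), the only one we know, has several layers. It imports from Wakaiki (2023) a norm in which the observer is a contraction, and a monotonicity result obtained by differentiating twice. It then proves attack-free stability at the sampling times and extends it to the other times. Finally, it enumerates the attack intervals and repeats the state estimate. The deadbeat controller requires a further, longer calculation.

The aim of this paper is to remove these layers. Read at every time step, the quantizer's error bound obeys one first-order recursion that runs through the sampling times unchanged. The solution formula for the estimation error therefore telescopes in the ordinary maximum norm. A lost packet restores the inequality that held at time zero, so the sum only has to reach back to the last such restart.

The contributions are the following.

- **c1)** Thms. 4.1 and 3.1 of Liu et al. (2023) are proved together, under their hypotheses and with all their decay rates (Thm. 3.1 below).
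- **c2)** The deadbeat loop is shown to obey the error recursion of the standard observer. Its stability, also under DoS, then follows from the same lemma under the corresponding hypotheses (Thm. 4.1 below).
- **c3)** A scalar example shows that the DoS condition cannot be relaxed in general for these schemes, and that the deadbeat rate printed in Liu et al. (2023) needs correction.

The control schemes, the scalar error bound, and Lem. 3.1 below are due to Liu et al. (2023), who build on Wakaiki (2023). Summing the error recursion between attacks was used for periodic sampling in Wakaiki et al. (2020, Lems. 3.5 and 3.6). The closing cascade argument is standard and appears in both Wakaiki et al. (2020) and Liu et al. (2023). The vanishing of the deadbeat prediction was observed in Liu et al. (2022). None of these results is assumed here. Statement numbers and comments on misprints refer to the arXiv versions.

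Let $\mathbb N$ be the set of positive integers and $\mathbb N_0:=\mathbb N\cup\{0\}$. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\varrho(\cdot)$ for the spectral radius. Empty sums are zero, and $\min\emptyset:=\infty$.

## 2 Preliminaries and Problem Formulation

The plant is
$$
x_{s+1}=Ax_s+Bu_s,\qquad y_s=Cx_s,\qquad s\in\mathbb N_0, \tag{1}
$$
with $x_s\in\mathbb R^{n_x}$, $u_s\in\mathbb R^{n_u}$, $y_s\in\mathbb R^{n_y}$, and $C\neq0$. The input channel is ideal, and the output is sampled at times $0=s_0<s_1<\cdots$.

At time $s_\ell$, the encoder has a center $\hat y_{s_\ell}$ and a range $E_{s_\ell}>0$. It divides the cube $\{y:\|y-\hat y_{s_\ell}\|\le E_{s_\ell}\}$ into $N^{n_y}$ equal boxes and sends the index of a box containing $y_{s_\ell}$. The midpoint $q_\ell$ of that box satisfies
$$
\|y_{s_\ell}-q_\ell\|\le E_{s_\ell}/N. \tag{2}
$$
If $y_{s_\ell}$ lies outside the cube, the quantizer *saturates* and sends an arbitrary index. We will show that this never happens.

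Let $h(s)=1$ if there is an attack at time $s$, and $h(s)=0$ otherwise. Packet $\ell$ is *delivered* if $h(s_\ell)=0$. Otherwise it is *lost*, and we set $q_\ell:=0$.

**Assumption 2.1 (Initial state bound).** A constant $E_{in}>0$ with $\|x_0\|\le E_{in}$ is known.

**Assumption 2.2 (DoS duration).** For some $\kappa_d\ge0$ and $\nu_d\in[1,\infty]$,
$$
\Phi_d(s):=\sum_{i=0}^{s-1}h(i)\le\kappa_d+s/\nu_d,\qquad s\in\mathbb N_0. \tag{3}
$$

**Assumption 2.3 (Acknowledgments).** Delivered packets are acknowledged without delay, so the encoder and the decoder share the same center and range.

The attack-free case is $\kappa_d=0$, $\nu_d=\infty$. Given a threshold $\sigma>0$, a bound $\tau_{\max}\in\mathbb N$, and triggering functions $g_\ell$ specified later, the sampling times follow
$$
s_{\ell+1}:=\begin{cases}s_\ell+\min\{\tau_{\max},\tau_\ell\},&h(s_\ell)=0,\\ s_\ell+1,&h(s_\ell)=1,\end{cases}
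\qquad
\tau_\ell:=\min\{\tau\in\mathbb N:g_\ell(\tau)>\sigma E_{s_\ell}\}. \tag{4}
$$

**Definition 2.1.** The system is *exponentially stable with rate* $\omega\in(0,1)$ if there is $\Omega\ge1$, independent of $E_{in}$, such that $\|x_s\|\le\Omega E_{in}\omega^s$ for all $s\in\mathbb N_0$ and all initial states and attacks allowed by Assumptions 2.1 and 2.2.

## 3 Self-triggered Control: Standard Observer Case

For $s_\ell\le s<s_{\ell+1}$, the controller is
$$
\hat x_{s+1}=A\hat x_s+Bu_s+(1-h(s_\ell))L(q_\ell-\hat y_s),\qquad \hat y_s=C\hat x_s,\qquad u_s=K\hat x_s, \tag{5}
$$
with $\hat x_0=0$. Put $A_{cl}:=A-LC$. Subtracting (5) from (1) shows that the error $e_s:=x_s-\hat x_s$ obeys
$$
e_{s+1}=\begin{cases}A_{cl}e_s+L(y_s-q_\ell),&h(s_\ell)=0,\\ Ae_s,&h(s_\ell)=1.\end{cases} \tag{6}
$$

### 3.1 Self-triggering scheme

The trigger simulates the loop as if the estimate were exact. Put $H:=A+BK-LC$. Starting from $z_0=\xi_0=\hat x_{s_\ell}$, let
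$$
z_{p+1}=Az_p+BK\xi_p,\qquad \xi_{p+1}=H\xi_p+Lq_\ell, \tag{7}
$$
and define
$$
g_\ell(\tau):=\Big(\frac{\|C(A^\tau-I)\|}{\|C\|}+\frac1N\Big)E_{s_\ell}+\|C(z_\tau-\hat x_{s_\ell})\|. \tag{8}
$$

**Lemma 3.1.** *Consider (1) and (5) with the sampling rule (4), (8), and let $\sigma\ge1/N$. For every delivered packet $\ell$,*
$$
\|C\|\,\|e_{s_\ell}\|\le E_{s_\ell}\quad\Longrightarrow\quad\|y_s-q_\ell\|\le\sigma E_{s_\ell}\ \text{ for all } s\in[s_\ell,s_{\ell+1}). \tag{9}
$$

**Proof.** The premise rules out saturation at $s_\ell$, so (2) settles the case $s=s_\ell$. Let $s=s_\ell+p$ with $1\le p<s_{\ell+1}-s_\ell$. Comparing (7) with (1) and (5) gives $\hat x_s=\xi_p$ and $x_s=z_p+A^pe_{s_\ell}$. Hence
$$
y_s-q_\ell=C(A^p-I)e_{s_\ell}+(y_{s_\ell}-q_\ell)+C(z_p-\hat x_{s_\ell}).
$$
The norm of the right side is at most $g_\ell(p)$, and $g_\ell(p)\le\sigma E_{s_\ell}$ because $p<\tau_\ell$. ∎

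### 3.2 Encoding scheme

Let $A_{cl}$ be Schur stable. Choose $\Gamma\ge1$, $\gamma\in(0,1)$, and $\omega_a>1$ with
$$
\|A_{cl}^k\|\le\Gamma\gamma^k\quad(k\in\mathbb N_0),\qquad\Gamma\|A\|\le\omega_a. \tag{10}
$$
The threshold is required to satisfy
$$
\sigma\ge1/N,\qquad\alpha\sigma<1,\qquad\text{where }\ \alpha:=\frac{\Gamma\|L\|\,\|C\|}{1-\gamma}. \tag{11}
$$
Put $\phi(p):=\alpha\sigma+(1-\alpha\sigma)\gamma^p$. Set $r_0:=\Gamma E_{in}$ and, for $s_\ell<s\le s_{\ell+1}$,
$$
r_s:=\begin{cases}\phi(s-s_\ell)\,r_{s_\ell},&h(s_\ell)=0,\\ \omega_a\,r_{s_\ell},&h(s_\ell)=1.\end{cases}
\qquad\text{The range is }\ E_{s_\ell}:=\|C\|\,r_{s_\ell}. \tag{12}
$$
Finally, define
$$
\omega_1:=\phi(\tau_{\max})^{1/\tau_{\max}}\in(0,1),\qquad
\omega_3:=\omega_1\Big(\frac{\omega_a}{\omega_1}\Big)^{1/\nu_d},\qquad
\Gamma_2:=\Gamma\Big(\frac{\omega_a}{\omega_1}\Big)^{\kappa_d}. \tag{13}
$$

The next lemma is the core of the proof. It does not refer to (5) or (8), so it will also apply in Sec. 4.

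**Lemma 3.2.** *Let (4) and (10)–(12) hold. Let $\{e_s\}$ be any sequence with $\|e_0\|\le E_{in}$ that satisfies (6), and satisfies (9) for every delivered packet. Then, for all $s\in\mathbb N_0$:*

- *s1) $\|e_s\|\le r_s$;*
- *s2) under Assumption 2.2, $r_s\le\Gamma_2E_{in}\omega_3^s$.*

**Proof.** For (s1), suppose inductively that $\|e_i\|\le r_i$ for all $i<s$. Let $t$ be the last time in $[0,s]$ with $\Gamma\|e_t\|\le r_t$. It exists because time $0$ qualifies.

Take any $i\in[t,s)$, say $s_\ell\le i<s_{\ell+1}$. If packet $\ell$ were lost, then $i=s_\ell$ and $\Gamma\|e_{i+1}\|\le\Gamma\|A\|r_i\le r_{i+1}$, contrary to the choice of $t$. So it is delivered, and the premise of (9) holds by the induction hypothesis. Thus $d_i:=e_{i+1}-A_{cl}e_i=L(y_i-q_\ell)$ satisfies
$$
\Gamma\|d_i\|\le\Gamma\|L\|\,\sigma E_{s_\ell}=(1-\gamma)\alpha\sigma\,r_{s_\ell}=r_{i+1}-\gamma r_i. \tag{14}
$$
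The last equality uses $\phi(0)=1$ and $\phi(p+1)-\gamma\phi(p)=(1-\gamma)\alpha\sigma$. The right side of (14) no longer involves the sampling times. Since $e_s=A_{cl}^{s-t}e_t+\sum_{i=t}^{s-1}A_{cl}^{s-1-i}d_i$, the bounds (10) and (14) give the telescoping sum
$$
\|e_s\|\le\gamma^{s-t}r_t+\sum_{i=t}^{s-1}\gamma^{s-1-i}(r_{i+1}-\gamma r_i)=r_s.
$$

For (s2), let $1\le p\le\tau_{\max}$ and $\theta:=p/\tau_{\max}$. The map $v\mapsto v^\theta$ is concave, so
$$
\phi(p)=\alpha\sigma\cdot1^\theta+(1-\alpha\sigma)(\gamma^{\tau_{\max}})^\theta\le\phi(\tau_{\max})^\theta=\omega_1^p. \tag{15}
$$
By (12), $r_s/r_0$ is a product with one factor for each sampling interval that meets $[0,s)$, the last of which may be incomplete. Let $D$ be the number of packets lost in $[0,s)$. Each of them occupies one step and contributes $\omega_a$. By (15), the other $s-D$ steps together contribute at most $\omega_1^{s-D}$. Since $D\le\Phi_d(s)$ and $\omega_a>\omega_1$, (3) yields
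$$
r_s\le\Gamma E_{in}\,\omega_1^s(\omega_a/\omega_1)^D\le\Gamma_2E_{in}\omega_3^s.\qquad∎
$$

### 3.3 Resilient control

It remains to pass from the error to the state.

**Theorem 3.1.** *Consider (1) with the controller (5), where $A-LC$ and $A+BK$ are Schur stable, and let Assumptions 2.1–2.3 hold. Suppose that the sampling times follow (4) with i) the triggering function (8), ii) the ranges (12), and iii) parameters satisfying (10) and (11). If*
$$
\frac1{\nu_d}<\frac{\log(1/\omega_1)}{\log(\omega_a/\omega_1)}, \tag{16}
$$
*then $\omega_3<1$, the quantizer never saturates, and the system is exponentially stable with every rate $\omega\in[\omega_3,1)$ that exceeds $\varrho(A+BK)$.*

**Proof.** Taking logarithms shows that (16) is equivalent to $\omega_3<1$. As $e_0=x_0$, Lems. 3.1 and 3.2 give $\|e_s\|\le r_s\le\Gamma_2E_{in}\omega^s$. In particular, $\|y_{s_\ell}-\hat y_{s_\ell}\|\le E_{s_\ell}$, so there is no saturation.

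Put $G:=A+BK$. The series $S:=\sum_{k\ge0}\omega^{-k}\|G^k\|$ converges because $\|G^k\|^{1/k}\to\varrho(G)<\omega$. From $x_{s+1}=Gx_s-BKe_s$ we obtain
$$
\|x_s\|\le\|G^s\|E_{in}+\sum_{k=0}^{s-1}\|G^k\|\,\|BK\|\,\Gamma_2E_{in}\omega^{s-1-k}
\le S\max\Big\{1,\frac{\Gamma_2\|BK\|}{\omega}\Big\}E_{in}\omega^s.\qquad∎
$$

**Remark 3.1 (Connection with Liu et al. (2023)).** The scheme above is theirs, and Thm. 3.1 contains their Thms. 4.1 and 3.1 in full.

- i) Solving (7) gives
$$
z_\tau=A^\tau\hat x_{s_\ell}+\sum_{i=0}^{\tau-1}A^iBK\Big(H^{\tau-1-i}\hat x_{s_\ell}+\sum_{j=0}^{\tau-i-2}H^jLq_\ell\Big).
$$
So (8) is their triggering function (7), with the misprinted inner indices read as in their (11). Our $r_{s_\ell}$ is their $E^x_{s_\ell}$.
- ii) They require $\Gamma\|A^s\|\le\omega_a^s$ for all $s\in\mathbb N_0$. We use only $s=1$. The case $s=0$ would force $\Gamma=1$.
- iii) Their rates exceed $\max\{\omega_2,\omega_3\}$, where $\|G^s\|\le\Omega_K\omega_2^s$ for all $s$. (This inequality is reversed by a misprint in their Thm. 3.1 and appears correctly in its proof.) Since $\varrho(G)\le\omega_2$, all these rates are covered.
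- iv) Without attacks, (16) holds automatically and $\omega_3=\omega_1$, which gives their Thm. 3.1.

Their controllability and observability assumptions are needed only to ensure that $C\ne0$ and that stabilizing gains exist.

## 4 Self-triggered Control: Deadbeat Case

Suppose now that the input is updated $\eta\in\mathbb N$ times per output step:
$$
x_{s,k+1}=\tilde Ax_{s,k}+\tilde Bu_{s,k}\quad(0\le k<\eta),\qquad x_{s+1,0}=x_{s,\eta}. \tag{17}
$$
Write $x_s:=x_{s,0}$, $y_s:=Cx_s$, and $A:=\tilde A^\eta$. For $s_\ell\le s<s_{\ell+1}$, the controller is
$$
\begin{aligned}
\hat x_{s,0}&=\hat x_{s-1,\eta}+(1-h(s_\ell))M(q_\ell-C\hat x_{s-1,\eta}),\\
\hat x_{s,k+1}&=\tilde A\hat x_{s,k}+\tilde Bu_{s,k},\qquad u_{s,k}=K\hat x_{s,k}.
\end{aligned} \tag{18}
$$
The estimate before the first correction is $\hat x_{-1,\eta}=0$. The quantizer is centered at $C\hat x_{s_\ell-1,\eta}$, and the triggering function is
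$$
g_\ell(\tau):=\Big(\frac{\|CA^\tau(I-MC)\|}{\|C\|}+\frac{\|CA^\tau M\|}{N}\Big)E_{s_\ell}+\Big\|\Big(I+C\sum_{i=1}^{\tau-1}A^iM\Big)q_\ell\Big\|. \tag{19}
$$

**Theorem 4.1.** *Consider (17) with the controller (18), where $(\tilde A+\tilde BK)^\eta=0$ and $A(I-MC)$ is Schur stable, and let Assumptions 2.1–2.3 hold. Put $L:=AM$. Suppose that the sampling times follow (4) with i) the triggering function (19), ii) the ranges (12), and iii) parameters satisfying (10), (11), and (16) for this $L$. Then the quantizer never saturates, and*
$$
\|x_s\|\le\Gamma_2E_{in}\omega_3^s,\qquad s\in\mathbb N_0.
$$
*The states $x_{s,k}$, $0\le k\le\eta$, obey the same bound with a larger constant independent of $E_{in}$.*

**Proof.** Put $\tilde G:=\tilde A+\tilde BK$. Since $\hat x_{s,\eta}=\tilde G^\eta\hat x_{s,0}=0$, the quantizer is centered at zero and $\hat x_{s,0}=Mq_\ell$. The difference $x_{s,k}-\hat x_{s,k}$ is multiplied by $\tilde A$ at each input step, so
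$$
x_{s,k}=\tilde A^k(x_s-Mq_\ell)+\tilde G^kMq_\ell. \tag{20}
$$
For $k=\eta$ this reads $x_{s+1}=Ax_s-Lq_\ell$, which is (6) with $e_s:=x_s$.

To check (9), let packet $\ell$ be delivered with $\|C\|\|x_{s_\ell}\|\le E_{s_\ell}$. Then (2) settles $s=s_\ell$. For $1\le p<s_{\ell+1}-s_\ell$ we have $x_{s_\ell+p}=A^px_{s_\ell}-\sum_{i=1}^pA^iMq_\ell$, and therefore
$$
y_{s_\ell+p}-q_\ell=CA^p(I-MC)x_{s_\ell}+CA^pM(y_{s_\ell}-q_\ell)-\Big(I+C\sum_{i=1}^{p-1}A^iM\Big)q_\ell.
$$
Its norm is at most $g_\ell(p)\le\sigma E_{s_\ell}$.

Lem. 3.2 now gives $\|x_s\|\le r_s\le\Gamma_2E_{in}\omega_3^s$, which also excludes saturation. The last claim follows from (20) and $\|q_\ell\|\le E_{s_\ell}\le\|C\|\Gamma_2E_{in}\omega_3^{s-\tau_{\max}}$. ∎

**Remark 4.1 (The deadbeat rate).** The triggering function (30) of Liu et al. (2023) is written in terms of
$$
\Phi_A=-\sum_{i=0}^{\eta-1}\tilde G^i\tilde BK\tilde A^{\eta-1-i}.
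$$
Because $\tilde BK=\tilde G-\tilde A$, this sum telescopes to $\tilde A^\eta-\tilde G^\eta=A$. Their function is thus exactly (19). Without attacks, Thm. 4.1 gives the stability asserted in their Thm. 3.2, with rate $\omega_1=\phi(\tau_{\max})^{1/\tau_{\max}}$. They print the rate as $\phi(\tau_{\max})$, without the root. That value is false in general, as the next section shows.

## 5 Numerical Example

Take the scalar plant $A=2$, $B=C=1$, with $K=-2$ and $L=3/2$. For the deadbeat controller, take $\eta=1$, $\tilde A=2$, $\tilde B=1$, and $M=3/4$. Choose
$$
\Gamma=1,\qquad\gamma=1/2,\qquad\omega_a=2,\qquad N=12,\qquad\sigma=1/12.
$$
Then $\alpha=3$, conditions (10) and (11) hold, $\phi(1)=5/8$, and $\phi(2)=7/16$.

Since $N$ is even, a delivered value $q_\ell$ lies at least $r_{s_\ell}/12$ from the quantizer's center. This gives $|u_{s_\ell+1}|\ge r_{s_\ell}/4$ under (5), and $|u_{s_\ell}|\ge r_{s_\ell}/8$ under (18). As $u_s=x_{s+1}-2x_s$, stability with rate $\omega$ forces $r_{s_\ell}=O(\omega^{s_\ell})$ along the delivered packets.

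First, let $\tau_{\max}=1$ and $\nu_d>1$, and choose the attacks so that $\Phi_d(s)=\lfloor s/\nu_d\rfloor$. Infinitely many packets are delivered, and
$$
r_s=E_{in}(5/8)^s(16/5)^{\lfloor s/\nu_d\rfloor}\ge\tfrac5{16}E_{in}\omega_3^s.
$$
Neither controller achieves a rate below $\omega_3$. In particular, exponential stability fails once $1/\nu_d$ reaches the bound in (16), which here is $\log(8/5)/\log(16/5)\approx0.404$.

Next, use the deadbeat controller with $\tau_{\max}=2$ and no attacks. By (19), $g_\ell(1)\ge E_{s_\ell}/2>\sigma E_{s_\ell}$, so every time is a sampling time and $r_s=(5/8)^sE_{in}$. No rate below $5/8$ is possible. This rules out $\phi(2)=7/16$, whereas Thm. 4.1 gives the valid rate $\sqrt7/4\approx0.661$.

## 6 Conclusions

Under the hypotheses of Liu et al. (2023), resilient stabilization with self-triggered, quantized output follows from one scalar bound on the estimation error. A telescoping sum shows that the bound holds, and concavity gives its decay. The argument covers the standard and deadbeat controllers, with and without attacks, with the deadbeat rate corrected as in Remark 4.1. Process disturbances and delayed acknowledgments are not treated here.
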